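\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\one}{\mathbf 1}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Almost Sure Convergence and Exact Weyl Multipliers for Series of Stochastic Integrals Driven by Teugels Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The martingale part of a backward stochastic differential equation (BSDE) driven by Teugels martingales is a series $\sum_k\int Z^{(k)}dH^{(k)}$, defined as a limit in $L^2$. We ask whether it also converges almost surely. For a L\'evy process with an exponential moment, it does so for every square-integrable predictable $Z$ if and only if the L\'evy measure is finite and all $L^2$ expansions in the associated orthonormal polynomials converge almost everywhere. Under infinite activity, the series diverges almost surely for some bounded terminal value. We then consider L\'evy densities $|\zeta|^{-1-\beta}\psi(\zeta)$, $0\le\beta<2$, where $\psi$ lies between two decaying exponentials and has a holomorphic extension to a sector that is bounded near the origin. For this class the exact Weyl multiplier is $\log k$ if the jumps have one sign and $\log\log k$ if they have both signs. The class contains the gamma, inverse Gaussian, variance gamma, normal inverse Gaussian, Meixner and infinite-activity CGMY processes, with or without a Brownian part.
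\end{abstract}

\section{Introduction}

Martingale representation is the basis of the theory of BSDEs and of their use in stochastic control. In a Brownian filtration the representation has finitely many terms. In the filtration of a L\'evy process with infinitely many jump sizes it becomes an infinite series, and one has to specify the sense in which this series is summed.

Nualart and Schoutens \cite{NS00} orthogonalized the compensated power-jump processes of a L\'evy process and obtained the Teugels martingales $H^{(k)}$. They proved that every square-integrable functional can be written as
\begin{equation}\label{eq:rep}
\xi=\E\xi+\sum_{k=1}^\infty\int_0^T Z^{(k)}_s\,dH^{(k)}_s .
\end{equation}
BSDEs based on \eqref{eq:rep} were developed in \cite{NS01,BEE,EO}. Recently, Lin, Meng and Tang \cite{LMT} studied the corresponding control problem and its Hamilton--Jacobi--Bellman equation. Their system contains the series \eqref{eq:rep}, and their comparison hypothesis $\sum_k\gamma^{(k)}_t\Delta H^{(k)}_t>-1$ is a pathwise condition on the jumps of such a series.

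The representation theorem, however, gives convergence only in $L^2$. This leads to the following question: does the series \eqref{eq:rep} converge along almost every path, and if not, how fast must $z_k^2:=\E\int_0^T|Z_s^{(k)}|^2ds$ decay for it to do so? Since the terms are orthogonal, the Rademacher--Menshov theorem \cite{KS} gives the sufficient condition $\sum_k z_k^2\log^2k<\infty$. We know of no earlier improvement of this condition for \eqref{eq:rep}, and of no earlier example of divergence.

The closest results concern series with deterministic coefficients. For trigonometric series, Kolmogorov, Seliverstov and Plessner reduced $\log^2k$ to $\log k$ (see \cite[Chapter XIII]{Zy}), and Carleson \cite{Ca} removed the factor. Muckenhoupt \cite{Mu} carried Carleson's theorem over to Laguerre series, which are the polynomial series attached to the gamma process. Denisov \cite{De} recently showed that it fails for some orthogonal polynomials on the circle. Ul'yanov and Olevskii found divergent rearranged Haar series (see \cite{Ol}), and Karagulyan \cite{Ka} proved that $\log k$ suffices for non-overlapping Haar polynomials. These results do not decide the question for \eqref{eq:rep}. Its coefficients can react to the past, and its terms jump simultaneously.

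We prove three results.

First, we give a criterion valid for every L\'evy process with an exponential moment (Theorem \ref{thm:crit}). Under finite activity, almost sure convergence for all $\xi$ is equivalent to almost everywhere convergence of all $L^2$ polynomial expansions. Under infinite activity it always fails, even for bounded $\xi$, however well the polynomials behave.

Second, for the tempered L\'evy measures of Assumption \ref{ass:temp}, we prove almost sure convergence, uniformly in time, under the condition
\[
\sum_{k\ge3}z_k^2\log k<\infty\quad\text{(jumps of one sign)},\qquad
\sum_{k\ge3}z_k^2\log\log k<\infty\quad\text{(jumps of both signs)}
\]
(Theorem \ref{thm:suff}). The proof needs neither Carleson's theorem nor formulas for the polynomials.

Third, under the same assumption, we show that neither factor can be replaced by a nondecreasing sequence of smaller order, even one that is smaller only along a subsequence (Theorem \ref{thm:nec}).

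Several ingredients come from earlier work. The bisection in Lemma \ref{lem:bis} is a continuous-time form of the Ul'yanov--Olevskii rearrangement. Lemma \ref{lem:chr} is a Christoffel function estimate of a classical type \cite{FGR,LL}. The limiting argument in Lemma \ref{lem:quasi} is related to the reflectionless property in \cite{Re}. Section 5 combines the duality method of Kolmogorov, Seliverstov and Plessner with the device of bounding a randomly selected variable by the entropy of the selection (see, e.g., \cite{RZ}). The singular value bound in Lemma \ref{lem:diff} is a displacement rank argument as in \cite{BT}.

Section 2 fixes the notation, and Section 3 proves the general criterion. Section 4 estimates the Christoffel--Darboux kernel of a tempered L\'evy measure. Sections 5 and 6 prove the sufficiency and the necessity of the multipliers.

\section{Notations and Preliminaries}

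The letters $C$ and $c$ denote positive constants whose values may change. We write $a\asymp b$ if $ca\le b\le Ca$.

\subsection{Teugels martingales and the martingale representation}

Let $L$ be a real L\'evy process on $[0,T]$ with Gaussian part $\sigma W$, L\'evy measure $\nu$ and compensated jump measure $\tilde N$. Let $(\mathcal F_t)$ be its augmented natural filtration. Throughout the paper we assume that $\int_{|\zeta|>1}e^{\lambda|\zeta|}\nu(d\zeta)<\infty$ for some $\lambda>0$. Put
\[
\mu(d\zeta)=\zeta^2\nu(d\zeta)+\sigma^2\delta_0(d\zeta).
\]
We assume that $\mu$ has infinite support, since otherwise \eqref{eq:rep} is a finite sum. The inner product and norm of $L^2(\mu)$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

The orthonormal polynomials $q_0,q_1,\dots$ of $\mu$ form a basis of $L^2(\mu)$. Let $P_n$ be the projection onto the polynomials of degree less than $n$, with kernel $K_n(x,y)=\sum_{k<n}q_k(x)q_k(y)$. The Christoffel--Darboux formula states that, for some $a_n>0$,
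\begin{equation}\label{eq:CD}
(x-y)K_n(x,y)=a_n\bigl(q_n(x)q_{n-1}(y)-q_{n-1}(x)q_n(y)\bigr).
\end{equation}

Let $\mathcal P^2$ be the space of predictable $\ell^2$-valued processes with $\|Z\|_{\mathcal P}^2:=\sum_kz_k^2<\infty$. We identify $Z_s$ with the function $\sum_kZ_s^{(k)}q_{k-1}\in L^2(\mu)$ and set
\[
\I_t(Z)=\sigma\int_0^tZ_s(0)\,dW_s+\int_0^t\!\!\int_\R\zeta Z_s(\zeta)\,\tilde N(ds,d\zeta).
\]
Then $\E|\I_T(Z)|^2=\|Z\|_{\mathcal P}^2$. The Teugels martingales are $H^{(k)}=\I(q_{k-1})$, so the partial sums of \eqref{eq:rep} are
\[
S^n_t(Z):=\sum_{k=1}^n\int_0^tZ^{(k)}_s\,dH^{(k)}_s=\I_t(P_nZ).
\]

\begin{lem}[\cite{NS00}]\label{lem:rep}
Every $\xi\in L^2(\Omega,\mathcal F_T,\Prob)$ equals $\E\xi+\I_T(Z)$ for a unique $Z\in\mathcal P^2$.
\end{lem}

\subsection{The Brownian part and the compensator}

\begin{lem}\label{lem:easy}
Let $Z\in\mathcal P^2$, and let $D\subset\R\setminus\{0\}$ satisfy $\nu(D)<\infty$. Almost surely, the processes
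\[
\sigma\int_0^t(P_nZ_s)(0)\,dW_s\qquad\text{and}\qquad\int_0^t\!\!\int_D\zeta\,(P_nZ_s)(\zeta)\,\nu(d\zeta)\,ds
\]
converge uniformly on $[0,T]$ as $n\to\infty$.
\end{lem}

\begin{proof}
Bessel's inequality for $\one_{\{0\}}$ gives $\sum_k\sigma^2q_k(0)^2\le1$. By the Doob and Cauchy--Schwarz inequalities,
\[
\sum_k|\sigma q_{k-1}(0)|\;\E\sup_t\Bigl|\int_0^tZ^{(k)}_sdW_s\Bigr|\le2\|Z\|_{\mathcal P},
\]
which proves the first claim. In the second process the inner integral is $\langle P_nZ_s,\zeta^{-1}\one_D\rangle$. It converges and is bounded by $\nu(D)^{1/2}\|Z_s\|$, so dominated convergence applies.
\end{proof}

\section{Almost Sure Convergence for General L\'evy Processes}

\subsection{Problem formulation}

\begin{defn}
A nondecreasing sequence $\lambda_k\ge1$ is a \emph{Weyl multiplier} for $L$ if $S^n_T(Z)$ converges almost surely for every $Z\in\mathcal P^2$ with $\sum_k\lambda_kz_k^2<\infty$.
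\end{defn}

We first determine when the constant sequence is a Weyl multiplier.

\begin{thm}\label{thm:crit}
\leavevmode
\begin{itemize}
\item[(i)] If $\nu(\R)=\infty$, there is a bounded random variable $\xi=\I_T(Z)$ such that $\sup_n|S_T^n(Z)|=\infty$ almost surely.
\item[(ii)] If $\nu(\R)<\infty$, then $S^n_T(Z)$ converges almost surely for every $Z\in\mathcal P^2$ if and only if $P_n\varphi$ converges $\nu$-almost everywhere for every $\varphi\in L^2(\mu)$. In that case $S^n(Z)$ converges uniformly on $[0,T]$, almost surely.
\end{itemize}
\end{thm}

\subsection{Proof of the convergence criterion}

The divergent series will be built from martingales that move appreciably in a time interval of length $T/M$.

\begin{defn}
A unit vector $\varphi\in L^2(\mu)$ is \emph{$(M,B)$-diffuse} if there is $u\in L^2(\mu)$ with
\[
\|u\|\le1,\qquad\sup_\zeta|\zeta u(\zeta)|\le BM^{-1/2},\qquad\langle\varphi,u\rangle\ge1/B .
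\]
\end{defn}

\begin{lem}\label{lem:bis}
Let $\varphi_1,\dots,\varphi_{2^M-1}$ be $(M,B)$-diffuse. There is a predictable process $\iota$ with values in $\{1,\dots,2^M-1\}$ such that
\[
\Prob\Bigl(\max_{0\le l<2^M}\I_T\bigl(\varphi_\iota\one_{\{\iota\le l\}}\bigr)\ge c\sqrt M\Bigr)\ge1-\frac CM,
\]
where $c$ and $C$ depend only on $B$ and $T$.
\end{lem}

\begin{proof}
Put $\delta=T/M$. Let $\varphi$ and $u$ be as in the definition, and let $X=\I_\delta(\varphi)$, $X'=\I_\delta(u)$. Then
\[
\E X'^4=3\delta^2\|u\|^4+\delta\int(\zeta u)^4d\nu\le(3+B^2/T)\delta^2 .
\]
H\"older's inequality gives $\delta/B\le\E XX'\le\|X\|_{L^1}^{1/2}\|X\|_{L^2}^{1/2}\|X'\|_{L^4}$. Since $\E X=0$ and $\E X^2=\delta$, we get $\E X^+\ge c_0\sqrt\delta$ with $c_0=c_0(B,T)>0$.

Start from $i_1=2^{M-1}$. For $g=1,\dots,M$, let $\iota=i_g$ on $((g-1)\delta,g\delta]$, and let $\Delta_g$ be the increment of $\I(\varphi_\iota)$ over this interval. Set
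\[
i_{g+1}=i_g+2^{M-1-g}\ \text{ if }\Delta_g>0,\qquad i_{g+1}=i_g-2^{M-1-g}\ \text{ otherwise}.
\]
Each step is longer than all later steps together. Hence $i_g<i_{M+1}$ exactly when $\Delta_g>0$. The number $i_{M+1}$ is a half-integer, and the choice $l=\lfloor i_{M+1}\rfloor$ shows that the maximum in the statement is at least $\sum_g\Delta_g^+$.

Given $\mathcal F_{(g-1)\delta}$, the variable $\Delta_g^+$ has mean at least $c_0\sqrt\delta$ and variance at most $\delta$. By Chebyshev's inequality, $\sum_g\Delta_g^+\ge\frac12c_0\sqrt{MT}$ with probability at least $1-4/(c_0^2M)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
(i) Choose disjoint sets $D_i\subset\R\setminus\{0\}$ with $i\le\nu(D_i)<\infty$. The functions $u_i=\nu(D_i)^{-1/2}\zeta^{-1}\one_{D_i}$ are orthonormal, so they tend weakly to zero. Passing to a subsequence, we choose inductively $n_1<n_2<\cdots$ with
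\[
\sum_{i\le l}\|u_i-P_{n_l}u_i\|^2\le2^{-l},\qquad\|P_{n_l}u_{l+1}\|^2\le2^{-l-1}.
\]
It follows that $\sum_{i>l}\|P_{n_l}u_i\|^2\le2^{-l}$.

Suppose that $Z$ takes values in the closed span of the $u_i$, and let $Z^{[l]}$ be its projection onto the span of $u_1,\dots,u_l$. Then $\|P_{n_l}Z-Z^{[l]}\|_{\mathcal P}^2\le2^{1-l}\|Z\|_{\mathcal P}^2$, and therefore
\begin{equation}\label{eq:hump}
S_T^{n_l}(Z)-\I_T(Z^{[l]})\to0\quad\text{almost surely}.
\end{equation}

For $j\ge1$ let $M_j=64^j$. Choose disjoint intervals of integers $\Gamma_j$ with $2^{M_j}-1$ elements and $\min\Gamma_j\ge M_j$. The vectors $u_i$, $i\in\Gamma_j$, are $(M_j,1)$-diffuse. Let $\iota_j$ be the $\Gamma_j$-valued process given by Lemma \ref{lem:bis}, and put
\[
\tau_j=\inf\{t:|\I_t(u_{\iota_j})|\ge2^j\},\qquad Z=\sum_j4^{-j}u_{\iota_j}\one_{[0,\tau_j]} .
\]
The jumps of $\I(u_{\iota_j})$ are bounded by $1$, so $|\I_T(Z)|\le\sum_j4^{-j}(2^j+1)<2$. Doob's inequality gives $\Prob(\tau_j\le T)\le4^{-j}T$.

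By the Borel--Cantelli lemma, almost surely and for all large $j$, the sequence $\I_T(Z^{[l]})$ oscillates by at least $c4^{-j}\sqrt{M_j}=c2^j$ over $\min\Gamma_j-1\le l\le\max\Gamma_j$. Together with \eqref{eq:hump}, this proves (i).

(ii) By Lemma \ref{lem:easy} with $D=\R\setminus\{0\}$, only the finite sum $\sum_{s\le t}\Delta L_s\,(P_nZ_s)(\Delta L_s)$ has to be considered.

Suppose that all $L^2$ expansions converge $\nu$-almost everywhere. The set of $(\omega,s,\zeta)$ at which $(P_nZ_s)(\zeta)$ diverges is predictable and is null for $\Prob\otimes ds\otimes\nu$. By the compensation formula, almost surely it contains no jump of $L$. This gives uniform convergence.

Conversely, take $Z\equiv\varphi$. With positive probability $L$ has exactly one jump, and its size then has law $\nu/\nu(\R)$. Hence $P_n\varphi$ converges $\nu$-almost everywhere.
\end{proof}

\begin{rmk}
Convergence in $L^2(\mu)$ implies convergence at atoms. The condition in (ii) therefore holds for every finite, purely atomic $\nu$, for instance for the Pascal process.
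\end{rmk}

\begin{rmk}
The divergence in (i) occurs in the control system of \cite{LMT}. Take zero forward coefficient, zero terminal cost, generator $f=u$ and control set $[-2,2]$. Construct $\xi$ on $[0,T/2]$ and use the control $u_s=\xi\one_{\{s>T/2\}}$. The martingale part of the BSDE is $\frac T2\E[\xi\,|\,\mathcal F_t]$, and its series diverges almost surely at time $T$. The equation remains valid in the $L^2$ sense.
\end{rmk}

\section{Kernel Estimates for Tempered L\'evy Measures}

The following assumption is in force in Sections 4--6.

\begin{ass}\label{ass:temp}
The coefficient $\sigma\ge0$ is arbitrary, and
\[
\nu(d\zeta)=|\zeta|^{-1-\beta}\psi(\zeta)\one_E(\zeta)\,d\zeta,\qquad0\le\beta<2,
\]
where $E=(0,\infty)$ or $E=\R\setminus\{0\}$. Moreover:
\begin{itemize}
\item[(i)] $ce^{-C|\zeta|}\le\psi(\zeta)\le Ce^{-c|\zeta|}$ on $E$.
\item[(ii)] For some $\theta_0\in(0,1]$, the function $\psi$ extends holomorphically to
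\[
\Sigma=\{z:\re z\in E,\ |\im z|<\theta_0|\re z|\}
\]
and is bounded on bounded subsets of $\Sigma$.
\end{itemize}
\end{ass}

\begin{rmk}
Purely negative jumps are covered by passing to $-L$. An exponential $\psi$ on $(0,\infty)$ gives the gamma process ($\beta=0$), the inverse Gaussian process ($\beta=\frac12$) and the other one-sided tempered stable processes. An exponential on each half-line gives the variance gamma process and the CGMY processes with $0\le Y<2$. For $\beta=1$ and $|b|<a$, the function $\psi=c\zeta e^{b\zeta}/\sinh(a\zeta)$ gives the Meixner process. The function $\psi=c|\zeta|e^{b\zeta}\mathrm K_1(a|\zeta|)$, with $\mathrm K_1$ the modified Bessel function, gives the normal inverse Gaussian process.
\end{rmk}

Put $\alpha=1-\beta\in(-1,1]$. On $E$ the measure $\mu$ has density $w(x)=|x|^\alpha\psi(x)$. Define
\[
d=2,\quad\kappa_n=\sqrt n\quad\text{if }E=(0,\infty);\qquad\quad d=1,\quad\kappa_n=\sum_{k=1}^n\frac1k\quad\text{if }E=\R\setminus\{0\},
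\]
and
\[
r_n=\kappa_n^{-d},\qquad\Lambda_n=1+\log\kappa_n .
\]
For large $n$ we have $\Lambda_n\asymp\log n$ in the first case and $\Lambda_n\asymp\log\log n$ in the second.

Fix $R\ge1$ and let $E_R=E\cap[-R,R]$. From now on constants may depend on $R$, $T$ and the law of $L$, but not on $n$. The first lemma shows that $r_n$ is the smallest jump size that polynomials of degree $n$ can resolve.

\begin{lem}\label{lem:chr}
Let $n\ge1$, $x\in E_R$ and $s=|x|+r_n$.
\begin{itemize}
\item[(i)] Every real polynomial $f$ of degree at most $n$ satisfies
\[
f(x)^2\le C\kappa_ns^{1/d-1-\alpha}\int\frac{s^2}{y^2+s^2}f(y)^2\mu(dy).
\]
In particular, $K_n(x,x)\le C\kappa_ns^{1/d-1-\alpha}$ and $\int_{E_R}K_n(y,y)\,\mu(dy)\le C\kappa_n$.
\item[(ii)] If $n\ge6$ and $|x|\ge r_n$, then $K_n(x,x)\ge c\kappa_n|x|^{1/d-1-\alpha}$.
\end{itemize}
\end{lem}

\begin{proof}
Write $x=t_0^d$ and $a=d(1+\alpha)-1\in(-1,2d-1]$. For $p(t)=f(t^d)$ we have
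\[
\int_Ef^2w\,dy=\int_\R p(t)^2|t|^a\psi(t^d)\,dt .
\]
Let $b_k=1/k$ if $d=1$ and $b_k=n^{-1/2}$ if $d=2$, so that $\sum_{k\le n}b_k=\kappa_n$. Put $\Pi_n(z)=\prod_{k=1}^n(1-ib_kz)$ and $t_n=n^{1/d}$. For real $t$ we have $|\Pi_n(t)|^2=\prod(1+b_k^2t^2)$. Hence, for $y\ge0$,
\begin{gather}
|\Pi_n(t)|^2\le e^{\pi|t|^d},\qquad|\Pi_n(t+iy)|\le e^{\kappa_ny}|\Pi_n(t)|,\label{eq:Pi1}\\
|\Pi_n(t)|^2\ge2^{|t|^d-1}\ \text{ if }|t|\le t_n,\qquad|\Pi_n(t)|^2\ge(2|t|/t_n)^n\ \text{ if }|t|\ge t_n.\label{eq:Pi2}
\end{gather}

(i) Let $\rho=|t_0|+1/\kappa_n$, so that $\rho^d\asymp s$. Set
\[
Q=\int_\R\frac{p(t)^2|t|^a\psi(t^d)}{(t^2+\rho^2)^d}\,dt\le C\int\frac{f(y)^2}{y^2+s^2}\,\mu(dy),
\qquad G(z)=\frac{p(z)\,z^{a/2}}{(z+i\rho)^d\,\Pi_n(z)^m}.
\]
We claim that $\int_\R|G|^2dt\le CQ$ for a large integer $m$ independent of $n$. For the part $|t|\le t_n$, this follows from \eqref{eq:Pi2} and the lower bound on $\psi$. For $|t|\ge t_n$, expanding $p$ in the Legendre polynomials of $[t_n/2,t_n]$ gives
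\[
p(t)^2\le\Bigl(\frac{C|t|}{t_n}\Bigr)^{4n}\frac1{t_n}\int_{t_n/2}^{t_n}p^2\le C^n\Bigl(\frac{|t|}{t_n}\Bigr)^{4n}\frac Q{t_n}.
\]
In this range $|G(t)|^2\le p(t)^2(2|t|/t_n)^{-mn}$, and the claim follows.

Thus $G$ belongs to the Hardy space $H^2$ of the upper half-plane, and $|G(z)|^2\le CQ/\im z$. By \eqref{eq:Pi1} and symmetry,
\[
|p(z)|^2\le C\rho^{2d}|z|^{-a}|\im z|^{-1}Q\qquad\text{on the circle }|z-t_0|=1/\kappa_n .
\]
We take logarithms and average over the circle. The mean of $\log|z|$ is $\log\max(|t_0|,1/\kappa_n)$, and the mean of $\log|\im z|$ is $-\log(2\kappa_n)$. Since $\log|p|$ is subharmonic, we obtain $p(t_0)^2\le C\kappa_n\rho^{2d-a}Q$. This is the first assertion. The other two follow by taking $f=K_n(x,\cdot)$ and integrating.

(ii) Let $l=\lfloor n/6\rfloor$, so that $\kappa_l\asymp\kappa_n$. For a small $\theta>0$ put
\[
v(t)=-\frac{\im\Pi_l(\theta t)}{\theta\kappa_lt}.
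\]
This is an even polynomial of degree less than $l$, with $v(0)=1$. The argument of $\Pi_l(\theta t)$ is at most $\theta\kappa_l|t|$ in absolute value, so
\[
|v(t)|\le e^{\pi|\theta t|^d/2}\min\{1,(\theta\kappa_l|t|)^{-1}\}.
\]
Define $p(t)=(t/t_0)^d\bigl(v(t-t_0)^6+(d-1)v(t+t_0)^6\bigr)$. Then $p(t)=f(t^d)$ for a polynomial $f$ of degree less than $n$, with $f(0)=0$ and $f(x)\ge1$.

Fix $\theta$ so small that the decay of $\psi$ absorbs the exponential factors in $p^2$. We have $0<a+2d\le7$. Since $|t_0|\ge1/\kappa_n$, we also have $|t|\le|t_0|(1+\kappa_n|t\mp t_0|)$. Therefore
\[
\|f\|^2\le C|t_0|^a\int_\R(1+\kappa_n|t|)^{7-12}dt\le C|t_0|^a/\kappa_n .
\]
The claim follows from $K_n(x,x)\ge f(x)^2/\|f\|^2$.
\end{proof}

The next lemma is the only place where analyticity is used. It says that the polynomials in \eqref{eq:CD} cannot concentrate on small sets.

\begin{lem}\label{lem:quasi}
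There are $A\ge2$ and $\eta\in(0,\frac{1+\alpha}2]$ with the following property. If $Ar_n\le r\le R$ and $f$ is a real linear combination of $q_{n-1}$ and $q_n$, then
\begin{equation}\label{eq:Q}
|y|\,w(y)f(y)^2\le C\Bigl(\frac{|y|}r\Bigr)^{2\eta}\int_r^{2r}f^2w\,dx,\qquad y\in E,\ |y|\le3r .
\end{equation}
\end{lem}

\begin{proof}
We may assume $f\ne0$. We take $A$ so large that $Ar_n\le3R$ forces $n\ge6$. In Steps 1--3 we allow $Ar_n\le r\le3R$.

\medskip\noindent\emph{Step 1: Cauchy transforms.}
For $z\notin\R$ let $g(z)=\int f(y)(y-z)^{-1}\mu(dy)$ and $h=fg$. The polynomial $f$ is orthogonal to all polynomials of degree at most $n-2$. The coefficient of $y^{n-1}$ in $(f(y)-f(z))/(y-z)$ is real and independent of $z$. Hence
\[
h(z)=\int\frac{f(y)^2}{y-z}\,\mu(dy)+\text{a real constant},\qquad
q_k(z)g(z)=\int\frac{q_k(y)f(y)}{y-z}\,\mu(dy)\quad(k<n).
\]
Let $\im z>0$ and $|z|\le3r$. The first identity and the bound $|y-ir|\le C|y-z|\,r/\im z$ give
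\begin{equation}\label{eq:h}
|h(z)|\le C\frac r{\im z}|h(ir)|.
\end{equation}
The zeros of $q_k$ are real, so $|q_k(z)|\ge|q_k(\re z)|$. The second identity and Bessel's inequality therefore give
\[
K_n(\re z,\re z)\,|g(z)|^2\le\frac{\im h(z)}{\im z}.
\]
Let $\Sigma_r=\{z\in\Sigma:r/2\le|\re z|\le2r\}$. By \eqref{eq:h} and Lemma \ref{lem:chr}(ii), applied with $6R$ in place of $R$,
\begin{equation}\label{eq:g}
|g(z)|^2\le C\Bigl(\frac{r_n}r\Bigr)^{1/d}r^\alpha\Bigl(\frac r{\im z}\Bigr)^2|h(ir)|,\qquad z\in\Sigma_r,\ \im z>0 .
\end{equation}

\noindent\emph{Step 2: A pointwise bound.}
The density $w$ extends holomorphically to $\Sigma$, with $|w|\le Cr^\alpha$ on $\Sigma_r$. Let $\tilde g=g\mp\pi iwf$ for $\pm\im z>0$. By the Plemelj formulas and Morera's theorem, $\tilde g$ is holomorphic on $\Sigma$ and real on $E$. The same holds for $F=\tilde g^2+\pi^2w^2f^2$, and
\begin{equation}\label{eq:F}
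F=g^2-2\pi iwh\qquad\text{for }\im z>0 .
\end{equation}
By \eqref{eq:h}, \eqref{eq:g} and reflection, $|F(z)|\le Cr^\alpha(r/|\im z|)^2|h(ir)|$ on $\Sigma_r$. The function $\log|F|$ is subharmonic and $\log|\im z|$ is locally integrable. Hence
\begin{equation}\label{eq:Fb}
|F|\le Cr^\alpha|h(ir)|
\end{equation}
on the discs of radius $\theta_0r/8$ centred at $r$, at $3r/2$ and, if $-r\in E$, at $-r$. Since $F\ge\pi^2w^2f^2$ on $E$, we conclude that
\begin{equation}\label{eq:pt}
w(y)f(y)^2\le C|h(ir)|,\qquad y\in E,\ |y|=r .
\end{equation}

\noindent\emph{Step 3: A reverse bound.}
We claim that, for $A$ large enough,
\begin{equation}\label{eq:rev}
r|h(ir)|\le C\int_r^{2r}f^2w\,dx .
\end{equation}
Otherwise there is a sequence of triples $(n,f,r)$ with $r/r_n\to\infty$, $|h(ir)|=1$ and $r^{-1}\int_r^{2r}f^2w\,dx\to0$. Let $\mathcal D$ be the open disc of radius $\theta_0/8$ centred at $3/2$.

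Write $h(rz)=h_1(z)+h_2(z)$, where $h_1$ is the contribution of $[r,2r]$ to the Cauchy integral. Then $h_1\to0$ in the upper half-plane $\mathbb C^+$. The functions $h_2$ are holomorphic on $\mathbb C^+\cup\mathcal D$ and real on $\mathcal D\cap\R$. They are locally bounded on $\mathbb C^+\cup\mathcal D$, because $|h_2(z)-h_2(i)|\le C\im h_2(i)$ on compact subsets. The functions $r^{-\alpha}w(rz)$ and $r^{-\alpha}F(rz)$ are bounded on $\mathcal D$, the latter by \eqref{eq:Fb}.

Along a subsequence these three families converge to holomorphic functions $h_\infty$, $w_\infty$ and $F_\infty$. All three are real on $\mathcal D\cap\R$, where $w_\infty>0$, and $|h_\infty(i)|=1$. By \eqref{eq:g} and \eqref{eq:F}, we have $F_\infty=-2\pi iw_\infty h_\infty$. On $\mathcal D\cap\R$ the left side is real and the right side is imaginary. Thus $h_\infty\equiv0$, which is a contradiction.

\medskip\noindent\emph{Step 4: Decay towards the origin.}
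Let $m(r)=\int_{[-r,r]}f^2d\mu$. Since $r\im h(ir)=\int r^2(y^2+r^2)^{-1}f^2d\mu$, inequality \eqref{eq:rev} gives
\[
m(r)\le m(6r)\le37\,r|h(ir)|\le C\int_r^{2r}f^2w\,dx\le C\bigl(m(2r)-m(r)\bigr).
\]
Hence $m(r)\le2^{-2\eta}m(2r)$ for some $\eta\in(0,\frac{1+\alpha}2]$ and all $r\in[Ar_n,3R]$. Now let $r\le R$ and $Ar_n\le s\le3r$. By \eqref{eq:rev} and iteration,
\[
s|h(is)|\le Cm(2s)\le C(s/r)^{2\eta}m(6r)\le C(s/r)^{2\eta}\int_r^{2r}f^2w\,dx .
\]
For $|y|\ge Ar_n$, take $s=|y|$ and use \eqref{eq:pt}. For $|y|<Ar_n$, take $s=Ar_n$. Lemma \ref{lem:chr}(i) then gives $|y|w(y)f(y)^2\le C(|y|/s)^{1+\alpha}s|h(is)|$. In both cases \eqref{eq:Q} follows.
\end{proof}

\begin{lem}\label{lem:ker}
The function $\Phi_n(x,y)=(x-y)K_n(x,y)\sqrt{w(x)w(y)}$ satisfies
\[
|\Phi_n(x,y)|\le C|x/y|^{1/2-\eta},\qquad x,y\in E_R,\ |y|\le|x|,\ n\ge1 .
\]
\end{lem}

\begin{proof}
Let $r=|x|$. If $r<Ar_n$, the Cauchy--Schwarz inequality and Lemma \ref{lem:chr}(i) give
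\[
\Phi_n(x,y)^2\le C|x/y|\,(|y|/r_n)^{1+\alpha}\le C|x/y|^{1-2\eta}.
\]
If $r\ge Ar_n$, formula \eqref{eq:CD} allows us to apply \eqref{eq:Q} in each variable. With $I=[r,2r]$ this gives
\[
|xy|\,\Phi_n(x,y)^2\le C|y/x|^{2\eta}\int_I\!\int_I\Phi_n(x',y')^2\,dx'dy' .
\]
The double integral is the squared Hilbert--Schmidt norm of $\one_I(\zeta P_n-P_n\zeta)\one_I$. This operator has rank at most $2$ and norm at most $4r$. The integral is therefore at most $32r^2$.
\end{proof}

\section{The Sufficiency of the Weyl Multiplier}

\begin{thm}\label{thm:suff}
Under Assumption \ref{ass:temp}, let $Z\in\mathcal P^2$ satisfy $\sum_k\Lambda_kz_k^2<\infty$. Then
\[
\sup_{t\le T}|S_t^n(Z)-\I_t(Z)|\to0\quad\text{almost surely}.
\]
\end{thm}

The proof rests on a deterministic inequality and on the maximal inequality that follows from it. Let $\Theta(u)=(1+u)\log(1+u)-u$ for $u\ge-1$. We use the elementary bounds
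\begin{equation}\label{eq:Theta}
\Theta(u)\ge\tfrac13\min(u^2,|u|),\qquad ut\le\Theta(u)+e^t-1-t .
\end{equation}

\begin{lem}\label{lem:ent}
Let $\Gamma$ be a finite set of positive integers. For $n\in\Gamma$, let $\pi_n>0$, and let $U_n\in L^2(\nu)$ vanish outside $E_R$. Assume that $\sum_n\pi_n\le1$, and that $\pi_n+U_n\ge0$ and $\sum_n(\pi_n+U_n)\le1$ almost everywhere. Then
\[
\Bigl\|\sum_{n\in\Gamma}P_n(U_n/\zeta)\Bigr\|^2\le C\mathcal E,\qquad\mathcal E:=\sum_{n\in\Gamma}\pi_n\int\Theta(U_n/\pi_n)\,d\nu .
\]
Here $U_n/\zeta$ is taken to be $0$ at the origin, and $C$ does not depend on $\Gamma$, $\pi_n$ or $U_n$.
\end{lem}

\begin{proof}
Write $U_n=U_n'+U_n''$ with $U_n''=U_n\one_{\{U_n>\pi_n\}}$. Since $|U_n'|\le\pi_n$, we get from \eqref{eq:Theta}
\[
\Bigl\|\sum_nP_n(U_n'/\zeta)\Bigr\|^2\le\Bigl(\sum_n\|U_n'\|_{L^2(\nu)}\Bigr)^2\le\sum_n\frac{\|U_n'\|^2_{L^2(\nu)}}{\pi_n}\le3\mathcal E .
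\]
Put $U=\sum_nU_n''$ and $V_n=U_n''+2\sum_{m>n}U_m''$. Then
\[
0\le U\le1,\qquad0\le V_n\le2U,\qquad\int U\,d\nu\le3\mathcal E .
\]
Let $\nu'$ be the density of $\nu$. Since $P_nP_m=P_{\min(n,m)}$,
\begin{equation}\label{eq:TT}
\Bigl\|\sum_nP_n(U_n''/\zeta)\Bigr\|^2=\sum_n\int U_n''\;\mathcal T_nV_n\,d\nu,
\end{equation}
where
\[
\mathcal T_nV(x)=\int_{E_R}\operatorname{sgn}(xy)\frac{\Phi_n(x,y)}{x-y}\sqrt{\frac{\nu'(y)}{\nu'(x)}}\,V(y)\,dy .
\]
Divide $E_R$ into the intervals $I=\pm(2^{-j-1}R,2^{-j}R]$, $j\ge0$. Let $\tilde I$ be the union of $I$ and the adjacent intervals. For $x\in I$, write $\mathcal T_n=\mathcal T_n^{\rm near}+\mathcal T_n^{\rm far}$ according to whether $y\in\tilde I$ or $y\notin\tilde I$.

\medskip\noindent\emph{Step 1: The far part.}
Here $|x-y|\ge\frac12\max(|x|,|y|)$. By Lemma \ref{lem:ker},
\[
\frac{|\Phi_n(x,y)|}{|x-y|}\le C|xy|^{-1/2}\min(|x/y|,|y/x|)^\eta .
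\]
The right side does not depend on $n$. By Schur's test with the function $|y|^{-1/2}$, it is the kernel of a bounded operator on $L^2(dy)$. The far part of \eqref{eq:TT} is therefore at most $C\int U^2d\nu\le C\mathcal E$.

\medskip\noindent\emph{Step 2: The near part.}
By Lemma \ref{lem:ker}, $|\Phi_n|\le C$ on $\tilde I\times\tilde I$. Choose a point $(x_0,y_0)$ of this square at which $|\Phi_n|$ is at least half of its supremum there. Formula \eqref{eq:CD} gives
\[
\Phi_n(x,y)=\frac{\Phi_n(x,x_0)\Phi_n(y,y_0)-\Phi_n(x,y_0)\Phi_n(y,x_0)}{\Phi_n(x_0,y_0)} .
\]
So on each $I$, the operator $\mathcal T^{\rm near}_n$ is a sum of two Hilbert transforms, multiplied on both sides by uniformly bounded functions. The density $\nu'$ is comparable to a constant on $\tilde I$, and the sets $\tilde I$ have bounded overlap. By M.~Riesz's theorem, the Hilbert transform has norm at most $Cp$ on $L^p(\R)$ for $p\ge2$. Hence
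\[
\int|\mathcal T_n^{\rm near}V_n|^pd\nu\le(Cp)^p\int V_n^p\,d\nu\le(2Cp)^p\int U\,d\nu,\qquad p\ge2 .
\]
Put $X_n=c|\mathcal T_n^{\rm near}V_n|$ with $c$ small. Summing the exponential series gives $\int(e^{X_n}-1-X_n)\,d\nu\le\int U\,d\nu$. The second inequality in \eqref{eq:Theta} now yields
\[
\sum_n\int U_n''X_n\,d\nu\le\mathcal E+\sum_n\pi_n\int U\,d\nu\le4\mathcal E .
\]
This bounds the near part of \eqref{eq:TT}.
\end{proof}

Let $\chi=\one_{E_R}$ and $J^n(Z)=\I(\chi P_nZ)$. This is the part of $S^n(Z)$ driven by the jumps of size at most $R$.

\begin{lem}\label{lem:max}
Let $m\ge2$, and let $\Gamma$ be any set of at most $m$ positive integers. For all $Z\in\mathcal P^2$ and $\varepsilon>0$,
\[
\Prob\Bigl(\max_{n\in\Gamma}\sup_{t\le T}|J^n_t(Z)|>\varepsilon\Bigr)\le\frac2m+\frac{C\log m}{\varepsilon^2}\|Z\|_{\mathcal P}^2 .
\]
\end{lem}

\begin{proof}
Let $\tau=\inf\{t:\max_{n\in\Gamma}J_t^n>\varepsilon\}$ and $p=\Prob(\tau\le T)$. Partition $\{\tau\le T\}$ into events $\Omega_n\in\mathcal F_\tau$, $n\in\Gamma$, such that $J^n_\tau\ge\varepsilon$ on $\Omega_n$. By Lemma \ref{lem:rep},
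\[
\pi^n_t:=\Prob(\Omega_n\,|\,\mathcal F_t)=\Prob(\Omega_n)+\I_t(\phi^n)
\]
for some $\phi^n\in\mathcal P^2$. Put $U^n_s(\zeta)=\zeta\phi_s^n(\zeta)$.

The inequalities $\pi^n_{s-}+U_s^n\ge0$ and $\sum_n(\pi^n_{s-}+U_s^n)\le1$ hold at the jumps of $L$. By the compensation formula they hold $\Prob\otimes ds\otimes\nu$-almost everywhere. A nonnegative martingale is absorbed at zero, so in the same way $U^n_s=0$ where $\pi^n_{s-}=0$. Such terms are omitted below.

Apply It\^o's formula to $(\pi^n+\epsilon)\log(\pi^n+\epsilon)$ and take expectations. We drop the nonnegative Brownian term and let $\epsilon\downarrow0$, using Fatou's lemma and $\pi_T^n\in\{0,1\}$. After summing over $n$ we obtain
\begin{equation}\label{eq:entropy}
\E\int_0^T\sum_n\pi^n_{s-}\int\Theta(U^n_s/\pi^n_{s-})\,d\nu\,ds\le-\sum_n\Prob(\Omega_n)\log\Prob(\Omega_n)\le p\log\frac mp .
\end{equation}
On the other hand, optional stopping and the isometry give
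\[
\varepsilon p\le\sum_n\E[\one_{\Omega_n}J_T^n]=\E\int_0^T\Bigl\langle Z_s,\sum_nP_n(\chi\phi_s^n)\Bigr\rangle ds .
\]
We apply Lemma \ref{lem:ent} to $\pi^n_{s-}$ and $\chi U^n_s$, and then use \eqref{eq:entropy}. This gives
\[
\varepsilon p\le C\|Z\|_{\mathcal P}\bigl(p\log(m/p)\bigr)^{1/2}.
\]
So either $p\le1/m$ or $p\le C\varepsilon^{-2}\|Z\|_{\mathcal P}^2\log m$. The same argument applies to $-Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:suff}]
Almost surely, all jumps of $L$ on $[0,T]$ are bounded by some integer $R$. By Lemma \ref{lem:easy} with $D=\{|\zeta|>R\}$, it suffices to prove for each fixed $R$ that $J^n=J^n(Z)$ converges uniformly, almost surely. The limit of $S^n(Z)$ is then identified by its convergence in $L^2$.

\medskip\noindent\emph{Step 1: Reduction to a sparse set of indices.}
Put $v_n=\sum_{k<n}\|\chi q_k\|^2$. By Lemma \ref{lem:chr}, $v_n\to\infty$ and $v_n\le C\kappa_n$. Let $\mathcal N$ consist of $0$ and of all $n\ge1$ with $\lfloor v_n\rfloor>\lfloor v_{n-1}\rfloor$. For $n\in\mathcal N$ let
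\[
\mathcal G_n=\{k>n:\lfloor v_k\rfloor=\lfloor v_n\rfloor\},\qquad X_n=\sum_{k\in\mathcal G_n}\sup_t|J^k_t-J_t^{k-1}| .
\]
By Doob's inequality,
\[
\|X_n\|_{L^2}\le2\sum_{k\in\mathcal G_n}z_k\|\chi q_{k-1}\|\le2\Bigl(\sum_{k\in\mathcal G_n}z_k^2\Bigr)^{1/2}.
\]
Thus $\sum_{n\in\mathcal N}\E X_n^2<\infty$, and $X_n\to0$ almost surely. It remains to prove convergence along $\mathcal N$.

\medskip\noindent\emph{Step 2: Convergence along $\mathcal N$.}
For $j\ge1$, let $n_j$ be the least $n$ with $\Lambda_n\ge2^j$. Then
\[
\sum_j\|Z-P_{n_j}Z\|_{\mathcal P}^2\le\sum_k\Lambda_kz_k^2<\infty .
\]
By Doob's inequality, $J^{n_j}$ converges uniformly, almost surely.

Let $Z_j=(P_{n_{j+1}}-P_{n_j})Z$, so that $\sum_j2^j\|Z_j\|_{\mathcal P}^2<\infty$. The set $\Gamma_j=\mathcal N\cap(n_j,n_{j+1}]$ has at most $v_{n_{j+1}}\le C\exp(2^{j+1})$ elements. For $n\in\Gamma_j$ we have $J^n-J^{n_j}=J^n(Z_j)$. By Lemma \ref{lem:max},
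\[
\sum_j\Prob\Bigl(\max_{n\in\Gamma_j}\sup_t|J_t^n-J_t^{n_j}|>\varepsilon\Bigr)\le C\sum_j\Bigl(e^{-2^{j+1}}+\frac{2^j\|Z_j\|^2_{\mathcal P}}{\varepsilon^2}\Bigr)<\infty
\]
for every $\varepsilon>0$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{rmk}
Uniform convergence implies convergence of the jumps. So under Assumption \ref{ass:temp}, if $\gamma$ is predictable and $\sum_k\Lambda_k\E\int_0^T|\gamma_t^{(k)}|^2dt<\infty$, then almost surely $\sum_k\gamma_t^{(k)}\Delta H_t^{(k)}$ converges for all $t$. For such $\gamma$ the comparison hypothesis of \cite{EO,LMT} has a pathwise meaning.
\end{rmk}

\section{The Necessity of the Weyl Multiplier}

\begin{thm}\label{thm:nec}
Under Assumption \ref{ass:temp}, let $\lambda_k\ge1$ be nondecreasing with $\liminf_k\lambda_k/\Lambda_k=0$. There is a predictable process $Z$ such that
\[
\sum_k\lambda_k|Z_s^{(k)}|^2\le1\ \text{ for all }(\omega,s),\qquad\sup_n|S_T^n(Z)|=\infty\ \text{ almost surely}.
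\]
Consequently, a nondecreasing sequence $\lambda_k\ge1$ is a Weyl multiplier for $L$ if and only if
\[
\liminf_{k\to\infty}\frac{\lambda_k}{\log k}>0\quad\text{when }E=(0,\infty),\qquad
\liminf_{k\to\infty}\frac{\lambda_k}{\log\log k}>0\quad\text{when }E=\R\setminus\{0\}.
\]
\end{thm}

To apply Lemma \ref{lem:bis}, we need many diffuse polynomials in consecutive ranges of degrees. When $\beta=0$, a dyadic range of jump sizes has bounded intensity. We therefore combine $M$ such ranges.

\begin{lem}\label{lem:diff}
There is a constant $B$ such that the following holds for all large $M$ and all $n$ with $\kappa_n\ge8^M$. There are integers $l_0<l_1<\dots<l_{2^M}\le n$ such that the range of each $P_{l_i}-P_{l_{i-1}}$ contains an $(M,B)$-diffuse vector. The integer $l_0=l_0(M)$ does not depend on $n$ and tends to infinity with $M$.
\end{lem}

\begin{proof}
We use Section 4 with $R=1$. For an interval of integers $\mathcal B$, let $P_{\mathcal B}$ be the projection onto the span of $\{q_k:k\in\mathcal B\}$, and let $K_{\mathcal B}$ be its kernel. For an interval $I\subset(0,\infty)$ put
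\[
\operatorname{tr}(\mathcal B,I)=\sum_{k\in\mathcal B}\int_Iq_k^2\,d\mu=\|\one_IP_{\mathcal B}\|_{HS}^2 .
\]
Each $k$ contributes at most $1$ to this sum. Let $I_j=[2^{-j},2^{1-j})$ for $1\le j\le M$.

\medskip\noindent\emph{Step 1: Choice of the blocks.}
Let $l_0$ be the least integer with $Ar_{l_0}\le2^{-M}$. By Lemma \ref{lem:chr},
\[
\operatorname{tr}([l_0,n),I_M)\ge c\kappa_n2^{-M/d}-C\kappa_{l_0}2^{-M/d}\ge c4^M-C .
\]
For $\mathcal B\subset[l_0,n)$ and $j\le M$, inequality \eqref{eq:Q} with $f=q_k$ gives $\operatorname{tr}(\mathcal B,I_M)\le C\operatorname{tr}(\mathcal B,I_j)$. So for large $M$ there are $2^M$ consecutive blocks $\mathcal B=[l_{i-1},l_i)$ with
\[
\operatorname{tr}(\mathcal B,I_j)\ge7\qquad\text{for all }j\le M .
\]
Fix one of these blocks.

\medskip\noindent\emph{Step 2: One range of jump sizes.}
Fix $j$, and put $r=2^{-j}$, $I=I_j$ and $I'=[r/2,5r/2]$. Choose an interval $\mathcal B'\subset\mathcal B$ with $7\le\operatorname{tr}(\mathcal B',I)\le8$. By \eqref{eq:Q},
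\begin{equation}\label{eq:flat}
K_{\mathcal B'}(y,y)\le Cr^{-1-\alpha}\ \text{ on }I',\qquad\text{and hence}\qquad\operatorname{tr}(\mathcal B',I')\le C .
\end{equation}

Consider the contraction $Y=\one_IP_{\mathcal B'}\one_{\R\setminus I'}$. For $x\in I$ and $y\notin I'$ let
\[
\vartheta(x,y)=\frac{x-3r/2}{y-3r/2}.
\]
By \eqref{eq:CD}, the kernel $(1-\vartheta)K_{\mathcal B'}$ has rank at most $4$. Hence $(1-\vartheta^m)K_{\mathcal B'}$ has rank at most $4m$. Since $|x-3r/2|\le r/2$ and $|y-3r/2|\ge r$, the operator with kernel $\vartheta^mK_{\mathcal B'}$ has norm at most $2^{-m}$. The $(4m+1)$-th singular value of $Y$ is therefore at most $2^{-m}$ for every $m\ge0$. This gives $\|Y\|_{HS}^2\le16/3<6$, and so
\[
1\le\|\one_IP_{\mathcal B'}\one_{I'}\|_{HS}^2\le\|\one_IP_{\mathcal B'}\|_{\rm op}^2\operatorname{tr}(\mathcal B',I')\le C\|\one_IP_{\mathcal B'}\|_{\rm op}^2 .
\]

Thus the range of $P_{\mathcal B'}$ contains a unit vector $f$ with $\|\one_If\|^2\ge c$. Let $u_j=\one_If$. From $f(y)^2\le K_{\mathcal B'}(y,y)$ and \eqref{eq:flat} we obtain
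\[
\|u_j\|\le1,\qquad|\zeta u_j|^2\le Cr^{1-\alpha}\le C,\qquad\|P_{\mathcal B}u_j\|\ge\langle u_j,f\rangle\ge c .
\]

\noindent\emph{Step 3: Combining the ranges.}
Let $u=M^{-1/2}\sum_{j\le M}\pm u_j$. The supports of the $u_j$ are disjoint, so $\|u\|\le1$ and $|\zeta u|\le CM^{-1/2}$. The average of $\|P_{\mathcal B}u\|^2$ over all choices of signs is $M^{-1}\sum_j\|P_{\mathcal B}u_j\|^2\ge c^2$. Choose signs with $\|P_{\mathcal B}u\|\ge c$. Then $\varphi=P_{\mathcal B}u/\|P_{\mathcal B}u\|$ satisfies $\langle\varphi,u\rangle\ge c$, so it is $(M,B)$-diffuse for a fixed $B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
By hypothesis we can choose $n_1<n_2<\cdots$ such that the integers $M_j=\lfloor\log_8\kappa_{n_j}\rfloor$ are large enough for Lemma \ref{lem:diff} and satisfy
\[
\lambda_{n_j}\le8^{-j}M_j,\qquad l_0(M_{j+1})\ge n_j .
\]
In particular $M_j\ge8^j$. For each $j$, apply Lemma \ref{lem:bis} to the vectors given by Lemma \ref{lem:diff}, and let $Z_j=\varphi_\iota$ be the resulting process. It takes unit values, and its nonzero components have indices in $(l_0(M_j),n_j]$. These ranges of indices are disjoint. Put
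\[
Z=\sum_{j\ge1}2^jM_j^{-1/2}Z_j .
\]
Then $\sum_k\lambda_k|Z_s^{(k)}|^2\le\sum_j4^j8^{-j}=1$.

If $l_0,l_1,\dots$ are the integers belonging to the $j$-th stage, then
\[
S_T^{l_i}(Z)-S_T^{l_0}(Z)=2^jM_j^{-1/2}\,\I_T(\varphi_\iota\one_{\{\iota\le i\}}).
\]
By Lemma \ref{lem:bis} and the Borel--Cantelli lemma, almost surely the maximum of these differences over $i$ is at least $c2^j$ for all large $j$. Hence $\sup_n|S^n_T(Z)|=\infty$.

The characterization of the Weyl multipliers follows from this and Theorem \ref{thm:suff}.
\end{proof}

\section{Conclusion}

Under infinite activity, the Teugels series of a bounded random variable can diverge almost surely, because a predictable integrand can place its gains at low indices and its losses at high indices. Under finite activity this mechanism is absent, and the question reduces to the almost everywhere convergence of polynomial expansions. For the tempered measures of Assumption \ref{ass:temp}, the exact Weyl multiplier is $\log k$ for jumps of one sign and $\log\log k$ for jumps of both signs. It depends neither on the index $\beta$ nor on the Brownian part. We have not determined the exact multiplier for infinite L\'evy measures outside this class, such as those with irregular densities or with fewer small jumps than the gamma process.

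\end{document}
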